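# Truncating Seq2Tens: Four Exponents for the Uniform Linear Approximation of Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Many order-dependent properties of a sequence can be checked by a finite automaton. On words of length at most $L$, every such property is a linear functional of the Seq2Tens features, provided all $L$ tensor levels are kept. We determine how many levels are needed. Fix a regular language, allow functionals of any rank, and let the static feature map see only the current letter. We ask for the least order that approximates the language's indicator within $1/3$ on all words of length at most $L$. It is $0$ for the two trivial languages, $\Theta(\sqrt L)$ for the other languages of two-variable first-order logic, $L^{3/4\pm o(1)}$ for the remaining star-free languages, and $\Theta(L)$ otherwise. In particular, sublinear order suffices exactly for the star-free languages, and testing whether two letters alternate already attains the worst star-free exponent.

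## 1 Introduction

A feature map is useful when simple functions of the features capture complicated functions of the data. The Seq2Tens map $\Phi$ of Toth, Bonnier and Oberhauser (2021) multiplies the features of a sequence's entries in a free algebra, and their universality theorem says that linear functionals of $\Phi$ are enough. A sequence of length $L$ has $L$ non-trivial tensor levels, and the theorem may use all of them. In practice one keeps $M\ll L$ levels. That paper motivates this truncation empirically and treats $M$, the *order*, as a hyperparameter. We ask how much of universality survives it.

**Contribution.** For every regular language, we find the growth exponent of the order needed for uniform approximation by a linear functional of $\Phi$, with letter-wise static features and no bound on the rank. We show that (i) the only exponents are $0$, $1/2$, $3/4$ and $1$, and the syntactic monoid decides between them; (ii) order $L^{3/4+o(1)}$ suffices for every star-free language; (iii) order $L^{3/4-o(1)}$ is necessary for $(ab)^*$. Parts (ii) and (iii) are the main work.

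**Outline.** Section 2 states the classification. Section 3 explains the exponent $3/4$. Section 4 draws consequences for stacked and convolutional models, and Section 5 discusses earlier work. All proofs are in the appendices.

## 2 Measuring truncation by regular languages

**Functionals of order $M$.** Let $\mathcal X$ be a finite alphabet and $\mathcal X^*$ its words, including the empty word. Given a static feature map $\phi:\mathcal X\to V$, the Seq2Tens map is the product
$$\Phi(x)=\prod_{i=1}^{|x|}\bigl(1+\phi(x_i)\bigr)$$
in the free algebra over $V$. Write $\binom xw$ for the number of occurrences of $w$ in $x$ as a not necessarily contiguous subsequence, and put
$$\mathcal P_M=\operatorname{span}\Bigl\{x\mapsto\binom xw:\ |w|\le M\Bigr\}.$$
If $\ell$ has degree at most $M$, expanding the product shows that $\langle\ell,\Phi(\cdot)\rangle\in\mathcal P_M$. This remains true if $1+\phi$ is replaced by any other lift with scalar part $1$, such as the exponential lift of path signatures. For one-hot $\phi$, every element of $\mathcal P_M$ arises. Hence our lower bounds hold for all these choices, and our upper bounds hold for one-hot features.

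**Definition 2.1.** For $K\subseteq\mathcal X^*$, let $M_K(L)$ be the least $M$ for which some $g\in\mathcal P_M$ satisfies $|g(x)-\mathbf 1_K(x)|\le 1/3$ whenever $|x|\le L$.

**Two classes of languages.** The *syntactic monoid* $N$ of a regular language consists of the maps that words induce on the states of its minimal automaton.

- The language is *star-free* if $N$ is aperiodic, meaning that $u^{n+1}=u^n$ for all $u\in N$ and all large $n$ (Schützenberger, 1965).
- It is *two-variable* if $N$ belongs to the class $\mathbf{DA}$, meaning that $uvu=u$ implies $u^2=u$. These are the languages definable in first-order logic with the order relation and two variable names (Thérien and Wilke, 1998).

Two-variable languages are star-free, and both properties can be decided from an automaton.

**Theorem 2.2.** *Fix a regular language $K$. As $L\to\infty$, exactly one of the following cases holds.*

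| Class of $K$ | $M_K(L)$ | Examples |
|---|---|---|
| $\emptyset$ or $\mathcal X^*$ | $0$ | |
| any other two-variable language | $\Theta(\sqrt L)$ | the first letter is $a$; some $a$ precedes some $b$ |
| star-free, not two-variable | $L^{3/4\pm o(1)}$ | $(ab)^*$; contains $aa$; balanced brackets of bounded depth |
| not star-free | $\Theta(L)$ | the number of $a$'s is even |

**Scope.** Like the universality theorem, Theorem 2.2 concerns approximation by a *linear* functional. A non-linear read-out can change the answer. Let $h_i$ be the number of $a$'s minus the number of $b$'s in $x_1\cdots x_i$. Then
$$P(x)=h_{|x|}^2+\sum_{i\le|x|}h_i(h_i-1)\tag{1}$$
has order $3$ and vanishes exactly on $(ab)^*$. The upper bounds also give no control of the rank or the coefficients of the functional.

## 3 Explaining the exponent 3/4

**Random landmarks supply addresses.** Polynomials that can address individual positions approximate every star-free language with degree $\sqrt L\,(\log L)^{O(1)}$ (Aaronson et al., 2019). A functional in $\mathcal P_M$ sees only the relative order of the positions it uses. We therefore mark about $L/T$ random positions. The gaps between them can be addressed, and each gap is a shorter instance of the same problem.

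**Proposition 3.1.** *Let $N$ be a finite aperiodic monoid, used as an alphabet. For $u\in N$ let $K_u$ be the set of words with product $u$, and put $E(L)=\max(1,\max_u M_{K_u}(L))$. There is a constant $c=c(N)$ such that, for large $L$ and all integers $2\le T\le L$,*
$$E(L)\le c\,\frac LT+(\log L)^c\sqrt{\frac LT}\;E\bigl(\lceil cT\log L\rceil\bigr)^2 .$$

The square is the cost of controlling the approximant on unusually long gaps. The recursion turns an exponent $\alpha$ into $4\alpha/(1+4\alpha)$. Starting from $1$, this gives $4/5,\ 16/21,\dots$, with limit $3/4$.

**Alternation is already this hard.** Call a word over $\{a,b\}$ *balanced* if it contains equally many $a$'s and $b$'s.

**Proposition 3.2.** *Let $g\in\mathcal P_M$. Suppose that $|g|\le4/3$ on all words over $\{a,b\}$ of length at most $L$, and that $|g-\mathbf 1_{(ab)^*}|\le1/3$ on the balanced ones among them. Then*
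$$M\ge L^{3/4}e^{-O(\sqrt{\log L})}.$$

**Some intuition.** Swapping two neighbouring letters in an alternating word changes the functional (1) by $O(1)$. A word of length $L$ made of excursions of height $T$ has $P\approx LT^2$. A bounded univariate polynomial needs degree about $\sqrt{LT^2}$ to notice a unit step at the end of such a range. Random excursions can be used up to about $T=L/M$, beyond which rare long words spoil the bound on $g$. This suggests $M^2\gtrsim L^3/M^2$.

The proof constructs a curve of probability distributions that starts on $(ab)^*$ and trades small defects for ever larger ones. Each trade is invisible to functionals of low order. As a result, the mean of $g$ along the curve is a polynomial of degree not much larger than $M$.

## 4 Applying the bounds to LS2T networks

**Stacking.** Toth et al. stack low-rank Seq2Tens (LS2T) layers by applying each one to all prefixes of the previous layer's output. Without non-linearities between layers, no width compensates for too little depth.

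**Corollary 4.1.** *Consider $D$ stacked LS2T layers of order $M$ and any width. Let the first static map be any function of the letter, and let the later static maps and the read-out be affine. If the stack approximates $\mathbf 1_K$ within $1/3$ on lengths at most $L$, then $(M+1)^D\ge M_K(L)$.*

**Convolutions.** That paper also argues that convolutions complement LS2T layers. Let the static map see a window of fixed radius. Then "contains $aa$" only asks whether a certain window occurs, so its order drops from $L^{3/4\pm o(1)}$ to $O(\sqrt L)$. This gain disappears in the presence of a *neutral* letter, one whose insertion never changes membership.

**Corollary 4.2.** *If a regular language has a neutral letter, Theorem 2.2 remains valid for it when the static map sees a window of any fixed radius.*

Absolute positions behave differently. If the static map is an arbitrary function of $(i,x_i)$, order becomes ordinary polynomial degree, and our $3/4$ lower bound does not apply.

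## 5 Related work and Summary

**Related work.** The closest classification is the trichotomy of Aaronson, Grier and Schaeffer (2019). It gives exponents $0$, $1/2$ and $1$ for the quantum query complexity of regular languages when positions can be addressed. We use their star-free upper bound. Tesson and Thérien (2005) classify regular languages by communication complexity, and our reduction to alternating words is standard in that literature. Yang et al. (2026) characterize the regular languages of a counting model of transformers.

The exponent $3/4$ is known as the approximate degree of surjectivity, with upper bounds by Sherstov (2018) and Bun, Kothari and Thaler (2018), and a lower bound by the latter. Encode a function by the word $ab^{n_1}ab^{n_2}\cdots ab^{n_R}a$ of its fibre sizes. Their lower bound then already gives order $L^{3/4}/(\log L)^{O(1)}$ for "contains $aa$". For $(ab)^*$, this encoding gives only element distinctness and the exponent $2/3$ (Aaronson and Shi, 2004; Ambainis, 2005). To our knowledge, Propositions 3.1 and 3.2 and the resulting classification are new.

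We borrow four techniques from this area:

- random sampling to suppress large fibres (Bun et al., 2018);
- extension of an approximant from short inputs (Sherstov, 2018);
- interpolation at the squares (Špalek, 2008);
- averaging over a polynomial family of distributions (Aaronson and Shi, 2004; Zhandry, 2015).

Other work on truncation asks different questions. The deck problem asks which order *determines* a word (Krasikov and Roditty, 1997; Angal et al., 2026). Horvath et al. (2026) study truncation error in path regression with signatures.

**Summary.** For uniform linear approximation of a regular language, Seq2Tens can be truncated at sublinear order exactly when the language is star-free. Order $L^{3/4+o(1)}$ then suffices, and a smaller exponent is possible exactly for the two-variable languages. We leave open the $L^{o(1)}$ factors and the rank needed at the optimal order.

## Guide to the appendices

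Appendix A collects the tools. Appendix B proves the upper bounds of Theorem 2.2, and Appendix C proves the lower bounds; the two can be read independently. Appendix D proves the corollaries. Quantum algorithms appear only as a source of polynomials.

## A Working with functionals of bounded order

**Lemma A.1.** *Let $g\in\mathcal P_M$.*

(a) *If $g'\in\mathcal P_{M'}$, then $gg'\in\mathcal P_{M+M'}$.*

(b) *As a function of words $y_1,\dots,y_R$, the value $g(y_1\cdots y_R)$ is a linear combination of products $\prod_i f_i(y_i)$ with $f_i\in\mathcal P_{m_i}$ and $\sum_i m_i\le M$.*

(c) *For a morphism $h$ of free monoids and words $v,w$, the function $x\mapsto g(v\,h(x)\,w)$ lies in $\mathcal P_M$.*

(d) *For $f_i\in\mathcal P_{m_i}$ and letters $a_1,\dots,a_S$, the function*
$$x\mapsto\sum_{x=y_0a_1y_1\cdots a_Sy_S}\ \prod_i f_i(y_i)$$
*has order at most $S+\sum_i m_i$.*

(e) *For a letter $c$, the function $x\mapsto g(xc^{L-|x|})$ agrees on lengths at most $L$ with an element of $\mathcal P_M$.*

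(f) *Every function agrees on lengths at most $L$ with an element of $\mathcal P_L$. If $|g|\le A$ on lengths at most $M$, then $|g(x)|\le A(2|x|+1)^M$ for all $x$.*

*Proof.* For (a) to (d), it suffices to treat subsequence counts. For (a), group pairs of occurrences by their union. For (b), split an occurrence among the $y_i$. For (c), group occurrences by the at most $M$ letters of $x$ whose images they meet. In (d), the choice $f_i=\binom{\cdot}{w_i}$ gives $\binom{x}{w_0a_1w_1\cdots a_Sw_S}$. Part (e) follows from (b) and (a), because $L-|x|\in\mathcal P_1$.

For (f), Möbius inversion gives every function $f$ a unique expansion
$$f(x)=\sum_w c_w\binom xw,\qquad c_w=\sum_{I\subseteq\{1,\dots,|w|\}}(-1)^{|w|-|I|}f(w_I),$$
where $w_I$ is the subsequence at the positions $I$. Terms with $|w|>L$ vanish on lengths at most $L$. For $f=g$, only $|w|\le M$ contributes, and $|c_w|\le2^{|w|}A$. Thus $|g(x)|\le A\sum_{j\le M}2^j\binom{|x|}j\le A(2|x|+1)^M$. ∎

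**Amplification.** Given constants $z_0\le z_1<z_2\le z_3$, some polynomial of degree $O(\log(1/\varepsilon))$ maps $[z_0,z_3]$ into $[0,1]$, maps $[z_0,z_1]$ into $[0,\varepsilon]$, and maps $[z_2,z_3]$ into $[1-\varepsilon,1]$. A Bernstein polynomial of a step function does this, by Hoeffding's inequality. By Lemma A.1(a), reducing the error to $\varepsilon$ therefore costs a factor $O(\log(1/\varepsilon))$ in the order. A fixed Boolean combination of languages costs a constant factor.

**Cited results.**

- **(F1)** Membership of a word of length $n\ge2$ in a fixed star-free language can be decided, with error at most $1/10$, using $O(\sqrt n\,(\log n)^{c})$ quantum queries to its letters. The constants depend on the language (Aaronson et al., 2019).
- **(F2)** The acceptance probability of a $q$-query quantum algorithm is a polynomial of degree at most $2q$ in the indicators of the oracle's answers (Beals et al., 2001).
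- **(F3)** The least of $L$ totally ordered items can be found with $O(\sqrt L)$ quantum comparisons and any fixed positive error (Dürr and Høyer, 1996).
- **(F4)** A *ranker* starts outside a word and follows a finite list of instructions "go to the next $a$" or "go to the previous $a$". Every two-variable language is a Boolean combination of sets of words on which a ranker succeeds (Schwentick et al., 2001).
- **(F5)** If $p$ has degree $d$ and $|p|\le A$ on $[0,U]$, then $|p'|\le2Ad^2/U$ there (Markov), and $|p(u)|\le A(4u/U)^d$ for $u\ge U$ (Chebyshev).
- **(F6)** If $|p|\le4/3$ on $\{0,\dots,n\}$ and $|p(1)-p(0)|\ge1/3$, then $\deg p=\Omega(\sqrt n)$ (see Nisan and Szegedy, 1994).
- **(F7)** In a finite aperiodic monoid $N$, the relation $u\in Nu^2N$ implies $u^2=u$. Indeed, $u$ and $u^2$ are then $\mathcal H$-equivalent, and $\mathcal H$ is trivial (Pin, 1986).

## B Constructing functionals of low order

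The bound $M_K(L)\le L$ is Lemma A.1(f), and constants handle the two trivial languages.

### B.1 Two-variable languages

By Lemma A.1(e), we may pad with a new letter and assume $|x|=L$. Padding does not affect the rankers of (F4).

Let $\pi$ be a permutation of $\{1,\dots,L\}$, and let *item* $j$ be the position $\pi(j)$. Consider an oracle that, given two items, returns their letters and the relative order of their positions.

A ranker instruction asks for the nearest item on a given side that carries a given letter. Order the items so that the eligible ones come first, sorted by position in the direction of travel. One comparison costs $O(1)$ queries. By (F3) and (F4), membership in $K$ can be decided with error at most $1/3$ using $O(\sqrt L)$ queries, for every $\pi$.

By (F2), the acceptance probability is a sum of terms, each depending only on the letters and relative order of $k=O(\sqrt L)$ fixed items. Average over a uniform $\pi$. These items then occupy a uniform $k$-set $I$ of positions, in an independent uniform order. So each term becomes the average over $I$ of a function of $x_I$, which lies in $\mathcal P_k$. Hence $M_K(L)=O(\sqrt L)$.

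### B.2 Controlling an approximant on long words

**Lemma B.1.** *Let $T\ge1$, $0<\varepsilon\le1/4$ and $n_0=\lceil4T\log(1/\varepsilon)\rceil$. Suppose $M_K(2n_0)\le k_0$, where $k_0\ge1$. Then some $g$ of order $O\bigl(k_0^2\log^2(1/\varepsilon)\log^2n_0\bigr)$ satisfies*
$$|g(x)-\mathbf 1_K(x)|\le\varepsilon\,e^{|x|/(2T)}\qquad\text{for all words }x.$$

*Proof.* Amplification gives a functional $f$ with values in $[0,1]$ and error at most $\varepsilon/2$ on lengths at most $2n_0$. Drop its terms of order above $2n_0$. Then $f\in\mathcal P_k$ for an integer $k$ with $\log(1/\varepsilon)\le k\le2n_0$ and $k=O(k_0\log(1/\varepsilon))$. Lemma A.1(f) gives $|f(x)|\le(2|x|+1)^k$.

Put $U=\lceil Ck^2\log^2n_0\rceil$ and $\Lambda=k\log(3n_0U)+\log(2/\varepsilon)$. Evaluate the Chebyshev polynomial of degree $\lceil\sqrt U\rceil$ at $1+(2-u)/U$. For $u\in[0,U]$ its value lies in $[-1,O(1)]$. It is at least $2$ on $[0,1]$ and at most $1$ on $[2,U]$. Amplification gives a polynomial $q:[0,U]\to[0,1]$ of degree $d=O(\sqrt U\Lambda)$ with
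$$q\ge1-e^{-\Lambda}\ \text{ on }[0,1],\qquad q\le e^{-\Lambda}\ \text{ on }[2,U].$$
Since $\Lambda=O(k\log(Cn_0))$, a large absolute constant $C$ ensures $4d+k+\Lambda\le U$.

Let $g(x)=f(x)q(u)$, where $u=|x|/n_0$. Its order is at most $U$. For $u\le1$ the error is at most $\varepsilon$. For $1\le u\le U$ we have $|g|\le1$. For $u\ge U$, (F5) gives
$$|g(x)|\le(3n_0U)^k(u/U)^k(4u/U)^d\le e^{(\Lambda+k+4d)u/U}\le e^u.$$
So for all $u\ge1$ the error is at most $e^u+1\le4^u\le\varepsilon^{1-2u}\le\varepsilon e^{|x|/(2T)}$. ∎

### B.3 Proof of Proposition 3.1

By Lemma A.1(e), we may pad with the identity of $N$ and assume $|x|=L$. Fix a target $u_*\in N$. Write $e(y)\in\mathbb R^N$ for the one-hot vector of the product of a word $y$.

*The gaps.* Apply Lemma B.1 to each $K_u$ with $\varepsilon=1/(200|N|(L+1))$. Replace one approximant by $1$ minus the sum of the others. This gives an $\mathbb R^N$-valued map $g$ whose coordinates sum to $1$, have order $m\le(\log L)^{O(1)}E(2n_0)^2$, and satisfy
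$$|g(y)-e(y)|_1\le\frac{e^{|y|/(2T)}}{100(L+1)}.\tag{2}$$

*The outer polynomial.* Put $S_*=\lceil10L/T\rceil$. For each $S\le S_*$, (F1) and (F2) give a polynomial $Q_S$ in $2S+1$ vector arguments, of degree $d\le\sqrt{L/T}\,(\log L)^{O(1)}$. On one-hot arguments it takes values in $[0,1]$ and approximates the indicator of "the product is $u_*$" within $1/10$. We may assume that each monomial uses each argument at most once, so $Q_S$ is affine in each argument.

If the coordinates of each $z_i$ sum to $1$, then $Q_S(z_0,z_1,\dots)$ is the pairing of $\bigotimes_i z_i$ with the table of one-hot values of $Q_S$. Hence, for one-hot vectors $e_i$,
$$|Q_S(z_0,z_1,\dots)-Q_S(e_0,e_1,\dots)|\le\prod_i\bigl(1+|z_i-e_i|_1\bigr)-1.\tag{3}$$

*The landmarks.* Mark each position of $x$ independently with probability $1/T$. Write $x=y_0a_1y_1\cdots a_Sy_S$, where the $a_i$ are the marked letters, and define
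$$G(x)=\mathbb E\Bigl[\mathbf 1_{S\le S_*}\,Q_S\bigl(g(y_0),e(a_1),g(y_1),\dots,g(y_S)\bigr)\Bigr].$$
Since $L$ is fixed, the probability of a set of marks depends only on $S$. By Lemma A.1(d), $G$ has order at most $S_*+dm$, which is the claimed bound.

*The error.* Continue the marking beyond position $L$. The at most $L+1$ gap lengths are then bounded by independent geometric variables $\gamma_i$, with
$$\mathbb E\,e^{\gamma_i/(2T)}=\frac{1/T}{1-(1-1/T)e^{1/(2T)}}\le\frac{1/T}{1-e^{-1/(2T)}}\le4.$$
By (2) and (3), replacing every $g(y_i)$ by $e(y_i)$ changes $G(x)$ by at most $e^{0.04}-1$. Also $\Pr(S>S_*)\le1/10$, and $Q_S$ errs by at most $1/10$. The total error is below $1/3$. ∎

**Solving the recursion.** Let $\alpha=\limsup_L\log E(L)/\log L$, so $0\le\alpha\le1$. For $\alpha'>\alpha$, take $T=\lceil L^{1/(1+4\alpha')}\rceil$. Both terms in Proposition 3.1 are then at most $L^{4\alpha'/(1+4\alpha')+o(1)}$. Letting $\alpha'\downarrow\alpha$ gives $\alpha\le4\alpha/(1+4\alpha)$, and so $\alpha\le3/4$.

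A star-free $K$ with syntactic monoid $N$ is the preimage of a union of languages $K_u$ under a letter-to-letter morphism. Thus $M_K(L)=O(E(L))\le L^{3/4+o(1)}$.

## C Lower bounds on the order

### C.1 The exponents 1/2 and 1

By Lemma A.1(c), $n\mapsto g(vz^nw)$ is a polynomial of degree at most $M$ whenever $g\in\mathcal P_M$.

If $K$ is non-trivial, choose a word $z$ whose membership differs from that of the empty word. Applying (F6) to $g(z^n)$ gives $M_K(L)=\Omega(\sqrt L)$.

If $K$ is not star-free, then for some $v,z,w$ the sequence $\mathbf 1_K(vz^nw)$ is eventually periodic but not eventually constant. So $g(vz^nw)-1/2$ changes sign $\Omega(L)$ times, and $M_K(L)=\Omega(L)$.

### C.2 Moving a defect to a larger scale

In Sections C.2 to C.4, all implied constants are absolute.

**Lemma C.1.** *Let $m\ge1$. If $p(z)=\sum_{j\le m}p_jz^j$ satisfies $|p(u)|\le(1+u)^3e^{u/(2m)}$ at all integers $u\ge0$, then $|p_j|=O(2^j)$.*

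*Proof.* Interpolate at the zeros of
$$W(z)=z(z-2)(z-3)(z-5)\prod_{i=1}^m\Bigl(1-\frac z{i^2}\Bigr).$$
At $u=i^2$ with $1\le i\le m$,
$$|W'(u)|=|(u-2)(u-3)(u-5)|\,\frac{(m+i)!\,(m-i)!}{2\,m!^2},$$
and
$$\frac{(m+i)!\,(m-i)!}{m!^2}=\prod_{j=1}^i\Bigl(1-\frac i{m+j}\Bigr)^{-1}\ge e^{i^2/(2m)}.$$
At $u\in\{0,2,3,5\}$, the partial products of $\prod_i(1-u/i^2)$ are non-zero and have a non-zero limit. So $|W'(u)|$ is bounded below there, uniformly in $m$.

Hence $|p(u)/W'(u)|=O(1)$ at every node. On the circle $|z|=1/2$, both $|W(z)|$ and $\sum_u|z-u|^{-1}$ are $O(1)$. Lagrange's formula gives $|p(z)|=O(1)$ there, and Cauchy's estimate finishes the proof. ∎

Let $\mathcal B$ be the set of balanced words and $Y=(ab)^*$. On $\mathcal B$, the space $\mathcal P_2$ is spanned by $1$, $|x|$, $|x|^2$ and
$$\operatorname{area}(x)=\binom x{ab}-\binom x{ba}.$$
A *measure* will mean a finitely supported signed measure on $\mathcal B$. It is *null* if it annihilates $\mathcal P_2$; in particular, its total mass is then zero. Fix $T$, and for $t\ge1$ define
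$$\|\nu\|_t=\sum_x|\nu(x)|\,(t+|x|)^3e^{|x|/T}.$$
This norm increases with $t$.

**Lemma C.2.** *Suppose $t\ge8$ and $m=T/(2t)\ge2$ are integers. For every null measure $\nu$ there are null measures $\nu'$ and $\beta$ such that*

1. *$\nu'-\nu$ annihilates $\mathcal P_m$;*
2. *$\beta\ge|\nu'|$ outside $Y$;*
3. *$\|\nu'\|_t+\|\beta\|_t=O(\|\nu\|_1)$.*

*Proof.* *Step 1: a Taylor estimate.* Let $f\in\mathcal P_m$ satisfy
$$|f(x)|\le(t+|x|)^3e^{|x|/T}\quad\text{on }\mathcal B.\tag{4}$$
For $x\in\mathcal B$ of length $n$, let $x^{[k]}\in\mathcal B$ be the word in which each letter is repeated $k$ times. Use one-hot features, and put $\lambda_c=\log(1+\phi(c))$ for each letter $c$. Then
$$\Phi(x^{[k]})=\prod_ie^{k\lambda_{x_i}}=1+k\,\tfrac n2(\lambda_a+\lambda_b)+k^2\Bigl(\tfrac{n^2}8(\lambda_a+\lambda_b)^2+\tfrac12\operatorname{area}(x)[\lambda_a,\lambda_b]\Bigr)+\cdots.$$
The coefficient of $k^j$ has no terms of tensor degree below $j$. So $f(x^{[k]})$ is a polynomial in $k$ of degree at most $m$, which begins
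$$c_0+c_1nk+\bigl(c_2n^2+c_3\operatorname{area}(x)\bigr)k^2+\cdots,$$
with $c_0,\dots,c_3$ independent of $x$. Put $f_2(x)=c_0+c_1n+c_2n^2+c_3\operatorname{area}(x)$. We claim that
$$|f(x)-f_2(x)|=O(n^3e^{n/T})\quad\text{on }\mathcal B.\tag{5}$$

For $n=0$ the difference vanishes. For $0<n\le t/4$, let $\rho=\lfloor t/n\rfloor\ge4$. By (4), Lemma C.1 applies to $p(u)=t^{-3}f(x^{[\rho u]})$. So the coefficient of $k^j$ in $f(x^{[k]})$ is $O(t^3(2/\rho)^j)$. Summing over $j\ge3$ at $k=1$ gives (5).

Applying the same coefficient bounds to $x=ab$ and $x=ba$ gives $c_0=O(t^3)$, $c_1=O(t^2)$ and $c_2,c_3=O(t)$. For $n>t/4$, these bounds and (4) show that $f(x)$ and $f_2(x)$ are each $O(n^3e^{n/T})$. This proves (5).

*Step 2: duality.* Since $\nu$ is null, (5) gives $|\langle\nu,f\rangle|=O(\|\nu\|_1)$ for every $f$ satisfying (4). The measures with $\|\cdot\|_t\le1$ induce a symmetric convex neighbourhood of $0$ in the dual of the finite-dimensional space $\mathcal P_m|_{\mathcal B}$. Its polar is the set defined by (4). By the bipolar theorem, some measure $\nu'$ agrees with $\nu$ on $\mathcal P_m$ and has $\|\nu'\|_t=O(\|\nu\|_1)$. It is null because $m\ge2$.

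*Step 3: positivity.* Let $\xi$ be the sum of $|\nu'|$ and its image under the swap $a\leftrightarrow b$. Then $\xi$ annihilates area. Let $\kappa$ be the measure on $(ab)^0,(ab)^t,(ab)^{2t}$ that agrees with $\xi$ on $1,|x|,|x|^2$. By quadratic interpolation, its weights are
$$O\Bigl(\sum_x\xi(x)(1+|x|/t)^2\Bigr)=O(t^{-3}\|\nu'\|_t).$$
Thus $\|\kappa\|_t=O(\|\nu'\|_t)$.

On $Y$ we have $\operatorname{area}(x)=|x|/2$. So $\xi-\kappa$ assigns area the value $-\eta$, where
$$\eta=\tfrac12\sum_x\xi(x)|x|,\qquad 0\le\eta\le t^{-2}\|\nu'\|_t.$$
The words $a^tb^t$ and $(ab)^t$ have equal length, and their areas are $t^2$ and $t$. Therefore
$$\beta=\xi-\kappa+\frac{\eta}{t^2-t}\bigl(\delta_{a^tb^t}-\delta_{(ab)^t}\bigr)$$
is null, and $\beta\ge|\nu'|$ outside $Y$. The last term has norm $O(t\eta)$, so $\|\beta\|_t=O(\|\nu'\|_t)$. ∎

### C.3 A polynomial curve of distributions

**Lemma C.3.** *Let $r\ge8$ and $J\ge1$ be integers, $\tau=r^J$ and $T=4\tau$. There are a number $1\le\Gamma\le e^{O(J)}$ and probability measures $\mu_s$ on $\mathcal B$, for $0\le s\le\tau^2$, such that*

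1. *for every $m$ and $f\in\mathcal P_m$, the mean $\langle\mu_s,f\rangle$ is a polynomial in $s$ of degree at most $rm$;*
2. *$\mu_0(Y)=1$, and $\mu_s(Y)\le1-s/\Gamma$ for $s\le1/16$;*
3. *$\sum_x\mu_s(x)e^{|x|/T}\le1+(J+1)/T$.*

*Proof.* *Defects at all scales.* Put $t_j=r^j$ and $m_j=2\tau/t_j$ for $0\le j\le J$. Start with
$$\sigma_0=\delta_{aabb}+\delta_{baab}-2\delta_{abab}.$$
It is null, since the three words have equal length and areas $4$, $0$ and $2$. For $j=1,\dots,J$, apply Lemma C.2 to $\sigma_{j-1}$ with $t=t_j$. Call the resulting measures $\sigma_j'$ and $\beta_j$, and put $\sigma_j=\sigma_j'+\beta_j$. Finally, define
$$\nu_j=\sigma_j+\sum_{i>j}\beta_i .$$
Each $\nu_j$ is null and is non-negative outside $Y$, and $\nu_0(\mathcal B\setminus Y)\ge2$. The difference $\nu_j-\nu_{j-1}=\sigma_j'-\sigma_{j-1}$ annihilates $\mathcal P_{m_j}$. Each step loses a constant factor in norm, so $\|\nu_j\|_{t_j}\le\Gamma/2$ for all $j$, for some $1\le\Gamma\le e^{O(J)}$.

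*Switching between scales.* Write $s=\tau^2\sin^2\theta$ and $n_j=\tau/t_j$. The Fejér kernel
$$F_j(s)=\Bigl(\frac{\sin n_j\theta}{n_j\sin\theta}\Bigr)^2$$
is a polynomial in $s$ of degree $n_j-1$, with $F_j(0)=1$. On $[0,\tau^2]$ it satisfies $0\le F_j\le1$ and $sF_j(s)\le t_j^2$.

Put $H_j=F_jF_{j+1}\cdots F_J$, $H_{-1}=0$ and $\chi_j=H_j-H_{j-1}$. Then $H_J=1$ and $\deg H_j\le m_j$. On $[0,\tau^2]$ we have $\chi_j\ge0$ and $s\chi_j(s)\le t_j^2$.

*The curve.* Let $\zeta=\Gamma^{-1}\sum_jt_j^2|\nu_j|$. The norm bounds give
$$\sum_x\zeta(x)\le\tfrac12\sum_jt_j^{-1}\le1,\qquad\sum_x\zeta(x)\,|x|\,e^{|x|/T}\le\frac{J+1}2.\tag{6}$$
Let $\mu_0$ be the restriction of $\zeta$ to $Y$, with mass added at the empty word to make the total $1$. Define
$$\mu_s=\mu_0+\frac s\Gamma\sum_{j=0}^J\chi_j(s)\,\nu_j .$$
The added term has total mass zero, is non-negative outside $Y$, and is bounded by $\zeta$ in absolute value. So $\mu_s$ is a probability measure.

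*Property 1.* Summation by parts gives
$$\sum_j\chi_j\nu_j=\nu_J-\sum_{j=1}^JH_{j-1}\,(\nu_j-\nu_{j-1}).$$
Against $f\in\mathcal P_m$, the $j$-th term vanishes unless $m_j\le m-1$. In that case $\deg H_{j-1}\le rm_j\le r(m-1)$. So $\langle\mu_s,f\rangle$ has degree at most $1+r(m-1)\le rm$ when $m\ge1$. It is constant when $m=0$.

*Property 2.* We have $\chi_0=H_0$, of degree at most $2\tau$. By (F5), $|\chi_0'|\le8$, so $\chi_0(s)\ge1/2$ for $s\le1/16$. Hence $\mu_s(\mathcal B\setminus Y)\ge s/\Gamma$.

*Property 3.* Away from the empty word, $\mu_s\le2\zeta$. Now use (6) and $e^y-1\le ye^y$. ∎

### C.4 Proof of Proposition 3.2

Let $L$ be large. Apply Lemma C.3 with $J=\lceil\sqrt{\log L}\rceil$ and $r=\lceil L^{1/(4J)}\rceil$. Then
$$r,\ \Gamma\le e^{O(\sqrt{\log L})},\qquad L^{1/4}\le\tau\le2^JL^{1/4}.$$
We may assume $M\log(2L+1)\le L/(4T)$, since otherwise the claim already holds.

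Let $X$ be the concatenation of $R=\lfloor L/(2J+2)\rfloor$ independent samples from $\mu_s$, and put $p(s)=\mathbb E\,g(X)$. By Lemma A.1(b) and Property 1, $p$ is a polynomial of degree at most $rM$.

*Long words are negligible.* Property 3 gives $\mathbb E\,e^{|X|/T}\le e^{L/(2T)}$. The function $(2n+1)^Me^{-n/T}$ decreases for $n\ge L$, so
$$\mathbb E\bigl[(2|X|+1)^M\mathbf 1_{|X|>L}\bigr]\le(2L+1)^Me^{-L/T}e^{L/(2T)}\le e^{-L/(4T)}=o(1).$$
The word $X$ is balanced. Each sample has even length, so $X\in Y$ exactly when every sample lies in $Y$. With Lemma A.1(f), we obtain
$$|p(s)-\mu_s(Y)^R|\le\tfrac13+o(1)\qquad\text{uniformly on }[0,\tau^2].$$
In particular, $|p|\le2$ on this interval.

*The polynomial drops quickly.* Let $s_1=4\Gamma/R$, which tends to $0$. By Property 2, $\mu_0(Y)^R=1$ and $\mu_{s_1}(Y)^R\le e^{-4}$. Hence $p(0)-p(s_1)\ge1/4$. Markov's inequality (F5) now gives
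$$\frac14\le\frac{4\Gamma}R\cdot\frac{4(rM)^2}{\tau^2}.$$
Therefore
$$M\ge\frac{\tau\sqrt R}{8r\sqrt\Gamma}\ge L^{3/4}e^{-O(\sqrt{\log L})}.\qquad∎$$

### C.5 From alternation to the whole class

Let $K$ be star-free but not two-variable, with syntactic monoid $N$. Choose $u,v\in N$ with $uvu=u$ and $u^2\ne u$. By (F7), $u\notin Nu^2N$. Put $F=\{z\in N:u\in NzN\}$.

Consider the two morphisms $\{a,b\}^*\to N$ given by $(a,b)\mapsto(u,v)$ and $(a,b)\mapsto(v,u)$. An alternating word is a contiguous factor of some $(ab)^na$ and of some $(ba)^nb$, so both of its images lie in $F$. If a word contains $aa$, its first image lies outside $F$. If it contains $bb$, its second image does. Thus the language $\mathrm{Alt}$ of alternating words is the intersection of the two preimages of $F$.

The words over $\mathcal X$ with a given image in $N$ form a Boolean combination of the finitely many languages $\{x:wxw'\in K\}$. Lift the two morphisms to $\mathcal X^*$. Lemma A.1(c) and amplification then give $M_{\mathrm{Alt}}(L)\le cM_K(cL)$ for a constant $c=c(K)$.

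Finally, for balanced $x$, the word $abx$ alternates exactly when $x\in(ab)^*$. So if $g$ approximates $\mathbf 1_{\mathrm{Alt}}$ on lengths at most $L+2$, Proposition 3.2 applies to $x\mapsto g(abx)$. Hence $M_K(L)\ge L^{3/4-o(1)}$. This completes the proof of Theorem 2.2. ∎

## D Details on networks

*Proof of Corollary 4.1.* The outputs of the first layer have order at most $M$. Suppose a layer's inputs have order at most $k$ as functions of the current prefix. Its outputs are linear combinations of sums, over $i_1<\dots<i_m$ with $m\le M$, of products of one input from each time $i_j$. Split the word at these positions. Lemma A.1(a), (b) and (d) bound the order of such a sum by $m+mk$. So each layer multiplies $k+1$ by at most $M+1$, and the final order is below $(M+1)^D$. ∎

*Proof of Corollary 4.2.* The upper bounds persist, because the static map can ignore the rest of the window.

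For the lower bounds, let $c$ be the neutral letter and $k$ the radius. Put $h(a)=c^kac^k$ for each letter $a$. The word $c^kh(x)c^k$ lies in $K$ exactly when $x$ does. Windows centred in a block $h(a)$ depend only on $a$, and those centred in the outer copies of $c^k$ do not depend on $x$. So the sequence of windows is $v\,h'(x)\,w$, for a fixed morphism $h'$ and fixed words $v,w$.

By Lemma A.1(c), an approximant of order $M$ that uses windows on lengths at most $(2k+1)L+2k$ yields $M_K(L)\le M$. ∎
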